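# How Long Should a Data-Driven Policy Keep Learning?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A policy that is retrained as data accumulate leaves a record of realized losses. We evaluate that record through its conditional value-at-risk (CVaR). We work in the atomic regime of Besbes and Rieger, in which the tail cutoff sits on a probability mass that moves with the action, as it does for the newsvendor profit. Over $T$ periods, retraining sample average approximation in every period gives cumulative regret of order $T^{1/2}$. We show that the optimal order is $T^{1/3}$. It is attained by policies that stop learning after order $T^{2/3}$ periods, although further data and revisions are free.

We determine the exact local minimax constant and approach it with a policy that does not know the distribution. The constant is an explicit scale factor times the value of a Brownian control problem. When the tail level splits the atom evenly, this value is the expected maximum of Brownian motion with parabolic drift, $0.99619\ldots$, and for other splits it is no larger. Knowing the horizon is necessary: in a regular one-parameter family, a policy that does not use $T$ has regret $o(T^{1/2})$ at no more than countably many distributions.

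**keywords:** data-driven decisions, conditional value-at-risk, retraining, local minimax regret, Brownian motion with parabolic drift

## 1 Introduction

A retailer who orders a product every day can refit the order every night. At the end of the season, the retailer measures downside risk by averaging the worst daily losses. Should the order have been refitted until the last day? Under expected loss, yesterday's order has no bearing on what is best today. Under a tail criterion it does, because all days are ranked against one cutoff.

Besbes and Rieger (2026a) study the corresponding criterion for independent deployments, each with a fresh sample of size $n$. They split regret into expected post-sample regret and a sample-risk premium, which is the cost of sharing a cutoff. In their atomic regime, the first component is quadratic in the error of the action and the second is linear in its dispersion. Sample average approximation (SAA) therefore has regret of order $n^{-1/2}$.

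Successive deployments along one history share their data, and this changes the problem. The cutoff adjusts to the realized history. An error common to all actions is then charged quadratically, while disagreement among the actions is charged linearly. A revision reduces the first charge and adds to the second.

We ask how small the regret can be, how an optimal policy revises its action, and whether it must know the length of the season.

### 1.1 Main contributions

*The optimal rate and constant.* For a bounded Lipschitz loss in the atomic regime, the local minimax regret is asymptotic to $\kappa(\tau)\Lambda_F T^{1/3}$ (Theorem 3.1). The factor $\Lambda_F$ is explicit. The function $\kappa$ is universal and depends only on the proportion $\tau$ in which the tail level splits the atom. The lower bound covers all adaptive randomized policies.

*The optimal revisions.* We solve the limiting control problem on a time grid (Proposition 3.2). Each action minimizes a squared distance to the shifted current estimate plus weighted absolute distances to all previous actions. We prove that
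$$\kappa(1/2)=\mathbb E\max_{s\in\mathbb R}\{W_s-s^2/2\},$$
where $W$ is two-sided Brownian motion (Theorem 3.3). For other $\tau$ we obtain a convergent recursion and explicit bounds, but no closed form.

*The value of knowing the horizon.* SAA has regret $\Theta(T^{1/2})$ if it is always retrained, and $O(T^{1/3})$ if it is frozen after $T^{2/3}$ periods (Proposition 4.1). Without the horizon, the square-root rate can be improved only on a countable subset of a regular family (Theorem 4.2).

### 1.2 Related literature

**Combined-risk CVaR.** Lu et al. (2015) apply CVaR jointly to the sample and the future outcome. The regret decomposition, the atomic regime and the SAA asymptotics used below are due to Besbes and Rieger (2026a). Besbes and Rieger (2026b) obtain the worst-case rate $n^{-1/4}$ for the newsvendor. These papers evaluate one action learned from one sample.

**Risk of a realized sequence.** Even-Dar et al. (2006) and Cassel et al. (2018) apply risk criteria to the empirical distribution of sequential rewards. For mean–variance bandits, Sani et al. (2012) observe that switching arms creates risk and analyze exploration followed by commitment. Vakili and Zhao (2016) establish the worst-case order $T^{2/3}$ for that problem. Chen et al. (2026) control empirical CVaR against a target in an adversarial setting.

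The criterion closest to ours is the CVaR-regret of Cardoso and Xu (2019), whose benchmark is the best fixed action in hindsight. Their one-dimensional bound is $\widetilde O(T^{3/4})$ in cumulative units, for strongly convex losses with bandit feedback. We observe the outcomes, so stopping has no exploration cost to save. Under expected cost, the regular repeated newsvendor has logarithmic regret (Besbes and Muharremoglu 2013).

**Methods.** We use the level-set decomposition familiar from total-variation minimization (Chambolle 2005). Besbes and Mouchtaki (2023) exploit a related separability for the risk-neutral newsvendor. Each level gives a bang-bang problem of the type studied by Beneš (1974). Our lower bound follows Le Cam's method of limit experiments; see Hirano and Porter (2023) for a sequential version. The last step of Theorem 4.2 is a standard superefficiency argument (see Vovk 2009). The parabolic maximum is studied by Daniels and Skyrme (1985), Groeneboom (1989) and Janson et al. (2010).

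## 2 Problem Formulation

Fix $\delta\in(0,1)$ and a compact action interval $\mathcal X$. The loss $c(x,\xi)$ is measurable, satisfies $|c|\le\bar c$, and is Lipschitz in $x$ uniformly in $\xi$. For a threshold $v\in[-\bar c,\bar c]$ and a distribution $G$, write
$$f(x,v,\xi)=v+\frac{(c(x,\xi)-v)^+}{1-\delta},\qquad \phi_G(x,v)=\mathbb E_G f(x,v,\xi).$$
The CVaR of action $x$ is $Q_G(x)=\min_v\phi_G(x,v)$. Its cutoff $q_G(x)$ is the smallest minimizing threshold. The oracle value is $\mathrm{OPT}(G)=\min_xQ_G(x)$.

**Policies and regret.** Outcomes $\xi_1,\xi_2,\ldots$ are i.i.d. from $G$. A policy $\pi$ chooses $x_t$ using $\xi_1,\ldots,\xi_{t-1}$ and independent randomization. Its regret is $T$ times the expected excess of the empirical CVaR of its losses over the oracle value:
$$\mathcal R_T(\pi,G)=\mathbb E_G\min_v\sum_{t=1}^Tf(x_t,v,\xi_t)-T\,\mathrm{OPT}(G).$$
Replacing $f$ by $\phi_G$ gives a population version, which has the decomposition of Besbes and Rieger:
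$$\mathcal P_T(\pi,G)=\underbrace{\mathbb E_G\sum_t\big[Q_G(x_t)-\mathrm{OPT}(G)\big]}_{\text{post-sample regret}}+\underbrace{\mathbb E_G\min_v\sum_t\big[\phi_G(x_t,v)-Q_G(x_t)\big]}_{\text{premium along the history}}.$$
Lemma A.2 shows that the two versions agree to leading order.

We write $\hat x_i$ for the SAA action, a measurable minimizer of the empirical CVaR of $i$ observations. The action $\hat x_0$ is arbitrary.

**The atomic regime.** We use the hypotheses of Besbes and Rieger (2026a, Proposition 4.2).

**Definition 2.1.** A distribution $F$ is *in the atomic regime* if the following hold.

1. $Q_F$ has a unique minimizer $x^*$, which is interior, and $Q'':=Q_F''(x^*)\in(0,\infty)$. The derivative $\partial_xc(x^*,\xi)$ exists almost surely.
2. Near $x^*$ the loss has an atom at a continuously differentiable level $\ell(x)$, with $\ell(x^*)=q^*:=q_F(x^*)$ and $\ell'(x^*)\ne0$. Moreover,
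$$\mathbb P(c(x^*,\xi)<q^*)<\delta<\mathbb P(c(x^*,\xi)\le q^*).$$
3. As $(x,u)\to(x^*,0^+)$,
$$\mathbb P(c(x,\xi)>\ell(x)+u)\to\mathbb P(c(x^*,\xi)>q^*),\qquad \mathbb P(c(x,\xi)\ge\ell(x)-u)\to\mathbb P(c(x^*,\xi)\ge q^*).$$

Let $p=\mathbb P(c(x^*,\xi)=q^*)$. Let $\tau\in(0,1)$ equal $[\delta-\mathbb P(c(x^*,\xi)<q^*)]/p$ if $\ell'(x^*)<0$, and one minus this number otherwise. Define
$$b=\frac{p\,|\ell'(x^*)|}{1-\delta},\qquad \rho(u)=\tau u^++(1-\tau)(-u)^+,$$
$$\psi(\xi)=\ell'(x^*)+\frac{\partial_xc(x^*,\xi)-\ell'(x^*)}{1-\delta}\mathbf 1\{c(x^*,\xi)>q^*\},\qquad \sigma^2=\frac{\operatorname{Var}_F\psi}{(Q'')^2}.$$

**Proposition 2.2 (Besbes and Rieger 2026a).** *Let $F$ be in the atomic regime.*

(a) *Near $x^*$, $q_F=\ell$. As $x,y\to x^*$,*
$$\phi_F(x,\ell(y))-Q_F(x)=(1+o(1))\,b\rho(y-x).$$

(b) *We have $\mathbb E_F\psi=0$ and $\sigma>0$. In $L^2(F)$,*
$$f(y,\ell(y),\cdot)-f(x^*,q^*,\cdot)=(y-x^*)\psi+o(|y-x^*|).$$

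(c) *Every absolute moment of $\sqrt i(\hat x_i-x^*)$ is bounded in $i$, and*
$$\hat x_i-x^*=-\frac1{iQ''}\sum_{t\le i}\psi(\xi_t)+o_{\mathbb P}(i^{-1/2}).$$

Part (a) is the one-sided expansion in the proof of their Lemma A.7. Parts (b) and (c) are established in the proof of their Lemma C.2. The tail bound there has every polynomial order in our setting, because the Lipschitz envelope is constant.

## 3 The optimal regret

An informal calculation identifies the scale. Suppose a policy follows SAA for $n$ periods and then holds its action. The remaining error costs about $TQ''\sigma^2/n$. Disagreement with the earlier actions costs about $b\sigma\sqrt n$. These balance when
$$n=\Big(\frac{TQ''\sigma}{b}\Big)^{2/3},\qquad \frac{TQ''\sigma^2}{n}=b\sigma\sqrt n=\Lambda_FT^{1/3},\qquad \Lambda_F:=(Q''b^2\sigma^4)^{1/3}.\tag{3.1}$$

### 3.1 The rate and the constant

We measure time in units of $n$ and actions in units of $\sigma/\sqrt n$. For $a>0$, let $(M_s)_{s\ge a}$ be a continuous centered Gaussian process with independent increments and $\operatorname{Var}M_s=1/a-1/s$. It represents the posterior mean of the optimal action at precision $s$. For $A>a$, define
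$$\kappa_{a,A}(\tau)=\inf_{(x_s)}\mathbb E\min_{y\in\mathbb R}\Big\{\tfrac12(y-M_A)^2+\int_a^A\rho(y-x_s)\,ds\Big\},\qquad \kappa(\tau)=\sup_{0<a<A<\infty}\kappa_{a,A}(\tau).\tag{3.2}$$
The infimum is over progressively measurable processes. Any filtration is allowed in which $M$ is adapted and has increments independent of the past. The variable $y$ is the action whose cutoff is applied to the whole record.

No lower bound can hold at a single $F$, since a policy may guess $x^*$. We therefore use the neighborhoods
$$\mathcal N(r)=\{G\ll F:\ |dG/dF-1|\le r\}.$$
Their members need not be in the atomic regime.

**Theorem 3.1 (Local minimax regret).**

1. *For every $F$ in the atomic regime,*
$$\lim_{R\to\infty}\liminf_{T\to\infty}\ T^{-1/3}\inf_\pi\sup_{G\in\mathcal N(RT^{-1/3})}\mathcal R_T(\pi,G)\ \ge\ \kappa(\tau)\Lambda_F.$$
2. *For every $\varepsilon>0$ there are policies $\pi_T$, depending only on $(c,\mathcal X,\delta,T,\varepsilon)$, such that for every $F$ in the atomic regime and every $R\ge0$,*
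$$\limsup_{T\to\infty}\ T^{-1/3}\sup_{G\in\mathcal N(RT^{-1/3})}\mathcal R_T(\pi_T,G)\ \le\ (\kappa(\tau)+\varepsilon)\Lambda_F.$$

*In particular, equality holds in part 1.*

Appendix C gives the proof. With probability tending to one, the policy in part 2 makes its last revision within $O(T^{2/3})$ periods.

### 3.2 How the action should be revised

Take a grid $s_j=a\gamma^j$ for $j=0,\ldots,k$, with $s_k=A$. Write $w_j=s_j-s_{j-1}$, and abbreviate $M_{s_j}$ to $M_j$. The grid version of (3.2) is
$$D=\inf\mathbb E\,\Psi(M_k;x_1,\ldots,x_k),\qquad \Psi(m;x)=\min_y\Big\{\tfrac12(y-m)^2+\sum_{j=1}^kw_j\rho(y-x_j)\Big\},$$
where $x_j$ uses the information available at $s_j$.

Starting from $U_k=\rho$, define
$$V_j(z)=\max\{U_j(z+(1-\tau)w_j),\,U_j(z-\tau w_j)\},\qquad U_{j-1}(z)=\mathbb EV_j(z+M_j-M_{j-1}).\tag{3.3}$$
Let the offset $\beta_j$ be the point at which the two terms in the maximum agree.

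**Proposition 3.2 (Optimal revisions).** *Each $\beta_j$ is unique and continuous in $\tau$, and equals zero when $\tau=1/2$. The value $D$ is attained by*
$$x_j=\arg\min_x\Big\{\tfrac12(x-M_j+\beta_j)^2+\sum_{i<j}w_i\,\rho(x-x_i)\Big\}.\tag{3.4}$$
*Moreover, $D\le\kappa_{a,A}(\tau)$, and $D\to\kappa_{a,A}(\tau)$ as $k\to\infty$ with $a,A$ fixed.*

Appendix B.1 gives the proof. Every past action adds a kink to the objective in (3.4). The kinks accumulate while the revisions of the estimate shrink, so the policy becomes increasingly reluctant to move.

### 3.3 The value of the constant

Let
$$\mu=\mathbb E\max_{s\in\mathbb R}\{W_s-s^2/2\}=0.9961930199\ldots$$
The numerical value is from Janson et al. (2010, equation 2.5). Write $\varphi$ and $\Phi$ for the standard normal density and distribution function.

**Theorem 3.3 (The parabolic maximum).** *The function $\kappa$ is concave and symmetric about $1/2$, and*
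$$\boxed{\ \kappa(1/2)=\mu\ }.$$
*For every $\tau\in(0,1)$,*
$$\big(2\min\{\tau,1-\tau\}\big)^{2/3}\mu\ \le\ \kappa(\tau)\ \le\ \min\Big\{\mu,\ \tfrac32\Big(\tfrac\pi2\,\varphi(\Phi^{-1}(\tau))\Big)^{2/3}\Big\}.$$

Appendix B.2 gives the proof. The last expression comes from following the estimate, with a quantile correction, and freezing it at the best fixed time. At $\tau=1/2$ it is about $1.098$, ten percent above the optimum.

**Example 3.4 (Newsvendor).** Take $c(x,\xi)=x/2-\min(x,\xi)$ on $[0,1]$ with uniform demand.

At $\delta=1/3$ we have $\tau=1/2$, $Q''=3/2$, $b=1/2$ and $\sigma^2=2/9$. The local minimax regret is asymptotic to $\mu(T/54)^{1/3}\approx0.2636\,T^{1/3}$.

At $\delta=0.9$, the case computed by Besbes and Rieger, $\tau=18/19$ and $\Lambda_F\approx0.798$. The coefficient of $T^{1/3}$ then lies between $0.17$ and $0.37$.

## 4 Regret of SAA and the role of the horizon

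The optimal order requires no estimate of the local constants.

**Proposition 4.1 (Retrained and frozen SAA).** *Let $F$ be in the atomic regime. The policy $x_t=\hat x_{t-1}$ has $\mathcal R_T=\Theta(T^{1/2})$. The policy $x_t=\hat x_{\min\{t-1,N\}}$, with $N=\lceil T^{2/3}\rceil$, has $\mathcal R_T=O(T^{1/3})$.*

Appendix D.1 gives the proof. The atom is responsible for this gap. In the smooth regime of Besbes and Rieger, under their SAA hypotheses, $\phi_F(x,q^*)-\mathrm{OPT}(F)=O((x-x^*)^2)$. Choosing the threshold $q^*$ then bounds the regret of retrained SAA by $O(\log T)$.

Call a policy *horizon-free* if it uses the same sequence of decision rules for every $T$. One might try to remove the dependence on $T$ by restarting at doubling horizons. But different epochs would settle on different actions, and the pooled record would charge for their disagreement. The next theorem shows that every horizon-free policy meets this obstacle.

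**Theorem 4.2 (The horizon is necessary).** *Let $\mathcal F$ be a family of distributions in the atomic regime such that, for some $C_0>0$,*
$$\big\|\sqrt{dF}-\sqrt{dG}\big\|_2\le C_0|x_F^*-x_G^*|\qquad\text{for all }F,G\in\mathcal F.$$
*For every horizon-free policy $\pi$,*
$$\limsup_{T\to\infty}T^{-1/2}\,\mathcal R_T(\pi,F)>0$$
*for all but countably many $F\in\mathcal F$.*

Appendix D.2 gives the proof. One such family is the newsvendor of Example 3.4 with demand densities $1+h(2\xi-1)$, $|h|\le1/2$. Table 1 collects the results.

| Policy | Uses $T$ | Cumulative regret |
|---|---|---|
| SAA retrained in every period | No | $\Theta(T^{1/2})$ |
| Any horizon-free policy | No | Not $o(T^{1/2})$, outside a countable subset of $\mathcal F$ |
| SAA frozen after $T^{2/3}$ periods | Yes | $O(T^{1/3})$ |
| Local minimax value | Yes | $\sim\kappa(\tau)\Lambda_FT^{1/3}$ |

*Table 1: Regret along one history in the atomic regime.*

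## 5 Conclusion

In the atomic regime, the timing of learning determines the order of regret. A policy that knows the evaluation horizon can learn during a vanishing fraction of it and achieve order $T^{1/3}$, with the optimal constant given by a Brownian control problem. Without the horizon, retrained SAA already has the best order outside a countable set of exceptions. A closed form for $\kappa(\tau)$ at $\tau\ne1/2$ and an extension to vector actions remain open.

## References

Beneš VE (1974) Girsanov functionals and optimal bang-bang laws for final value stochastic control. *Stochastic Process. Appl.* 2.

Besbes O, Mouchtaki O (2023) How big should your data really be? Data-driven newsvendor: Learning one sample at a time. *Management Sci.* 69.

Besbes O, Muharremoglu A (2013) On implications of demand censoring in the newsvendor problem. *Management Sci.* 59.

Besbes O, Rieger A (2026a) How risky is your data-driven policy? arXiv:2611.04292.

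Besbes O, Rieger A (2026b) Beyond expected profit: How risk aversion alters learning in the data-driven newsvendor. arXiv:2611.04310.

Cardoso AR, Xu H (2019) Risk-averse stochastic convex bandit. *AISTATS*. arXiv:1810.00737.

Cassel A, Mannor S, Zeevi A (2018) A general approach to multi-armed bandits under risk criteria. *COLT*.

Chambolle A (2005) Total variation minimization and a class of binary MRF models. *EMMCVPR*.

Chen C, Shen J, Deng Z, Lei L (2026) Adversarially robust control of conditional value-at-risk via Rockafellar–Uryasev conformal inference. arXiv:2606.00320.

Daniels HE, Skyrme THR (1985) The maximum of a random walk whose mean path has a maximum. *Adv. Appl. Probab.* 17.

Even-Dar E, Kearns M, Wortman J (2006) Risk-sensitive online learning. *ALT*.

Groeneboom P (1989) Brownian motion with a parabolic drift and Airy functions. *Probab. Theory Related Fields* 81.

Hirano K, Porter JR (2023) Asymptotic representations for sequential decisions, adaptive experiments, and batched bandits. arXiv:2302.03117.

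Janson S, Louchard G, Martin-Löf A (2010) The maximum of Brownian motion with parabolic drift. *Electron. J. Probab.* 15. arXiv:1002.0497.

Lu M, Shanthikumar JG, Shen ZJM (2015) Operational statistics: Properties and the risk-averse case. *Naval Res. Logist.* 62.

Sani A, Lazaric A, Munos R (2012) Risk-aversion in multi-armed bandits. *NeurIPS*.

Vakili S, Zhao Q (2016) Risk-averse multi-armed bandit problems under mean-variance measure. *IEEE J. Sel. Topics Signal Process.* 10.

Vovk V (2009) Superefficiency from the vantage point of computability. *Statist. Sci.* 24.

## Appendix A: Local structure of the regret

Fix $F$ in the atomic regime. The letter $C$ denotes finite constants that do not depend on $T$. Let $\lambda$ equal $\ell^{-1}$ on a small closed interval around $q^*$, extended by constants on either side. For $G\in\mathcal N(r)$, put
$$\Delta_G(x,v)=\phi_G(x,v)-\mathrm{OPT}(G),\qquad \theta_G=-\frac{\mathbb E_G\psi}{Q''},$$
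$$\Gamma_G(x,y)=\frac{Q''}2(y-x^*-\theta_G)^2+b\rho(y-x).$$
Since $\psi$ is bounded and centered under $F$, we have $|\theta_G|\le Cr$.

**Lemma A.1.** *There is $g>0$ such that, for all $x,v$ and all $G\in\mathcal N(r)$,*
$$\Delta_F(x,v)\ge g\big[\,|x-\lambda(v)|+(x-x^*)^2+(v-q^*)^2\big],\tag{A.1}$$
$$\Delta_G(x,v)\ge\tfrac g2\big[(x-x^*)^2+(v-q^*)^2\big]-Cr^2.\tag{A.2}$$
*For every $\eta\in(0,1)$ there are closed intervals $I'\subset I$, with $x^*$ in their interiors, such that for all small $r$ and all $G\in\mathcal N(r)$,*
$$|\Delta_G(x,\ell(y))-\Gamma_G(x,y)|\le\eta\,[\Gamma_G(x,y)+r^2]\qquad(x,y\in I),\tag{A.3}$$
$$\Delta_G(x,v)\ge(1-\eta)\,\Gamma_G(\Pi x,\Pi\lambda(v))-\eta r^2\qquad(\text{all }x,v).\tag{A.4}$$
*Here $\Pi$ is the projection onto $I'$.*

*Proof.* As $x,y\to x^*$, we have $(x-x^*)^2-(y-x^*)^2=o(|x-y|)$. Proposition 2.2(a) and the quadratic expansion of $Q_F$ therefore give
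$$\Delta_F(x,\ell(y))=(1+o(1))\,\Gamma_F(x,y).$$
This proves (A.1) near $(x^*,q^*)$. The continuous function $\Delta_F$ has no other zero, so compactness gives (A.1) everywhere.

Write $dG=(1+h)\,dF$ with $|h|\le r$. Then
$$\phi_G(x,v)-\phi_G(x^*,q^*)=\Delta_F(x,v)+\mathbb E_F\big[h\,(f(x,v,\xi)-f(x^*,q^*,\xi))\big].$$
The last term is bounded in absolute value by $Cr(|x-x^*|+|v-q^*|)$. With (A.1), this proves (A.2). It also places every minimizer of $\phi_G$ within $O(r)$ of $(x^*,q^*)$.

For $v=\ell(y)$, Proposition 2.2(b) shows that the same term equals
$$-Q''\theta_G(y-x^*)+r\cdot o(|y-x^*|)+O(r|x-y|).$$
Since $(y-x^*)^2+|x-y|\le C(\Gamma_G+r^2)$, completing the square gives
$$\phi_G(x,\ell(y))-\phi_G(x^*,q^*)=\Gamma_G(x,y)-\tfrac12Q''\theta_G^2+o(1)\,[\Gamma_G(x,y)+r^2],$$
uniformly in $G$ as $(x,y,r)\to(x^*,x^*,0)$. Minimization yields $\mathrm{OPT}(G)=\phi_G(x^*,q^*)-Q''\theta_G^2/2+o(r^2)$, and (A.3) follows.

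Projection onto an interval containing $x^*+\theta_G$ does not increase $\Gamma_G$. Hence (A.3) implies (A.4) on $I\times\ell(I)$. Outside this set, (A.2) bounds $\Delta_G$ below by a positive constant for small $r$. Choose $I'$ so small that, for small $r$, $\Gamma_G$ is below that constant on $I'\times I'$. ∎

**Lemma A.2 (Realized and population regret).** *For every policy, every $G\in\mathcal N(r)$ and every $\eta\in(0,1)$,*
$$|\mathcal R_T(\pi,G)-\mathcal P_T(\pi,G)|\le\eta\,\mathcal P_T(\pi,G)+C(\eta Tr^2+1/\eta),$$
*where $C$ does not depend on $\pi$, $G$, $r$ or $\eta$.*

*Proof.* Let $E(v)=\sum_t[f(x_t,v,\xi_t)-\phi_G(x_t,v)]$. Then $E(q^*)$ has mean zero, and $E(v)-E(q^*)=\int_{q^*}^v\dot E(w)\,dw$, where
$$\dot E(w)=-\frac1{1-\delta}\sum_t\Big[\mathbf 1\{c(x_t,\xi_t)>w\}-\mathbb P_G(c(x_t,\xi_t)>w\mid x_t)\Big].$$
This is a sum of bounded martingale differences. Azuma's inequality gives $\mathbb P(|\dot E(w)|>u)\le2e^{-(1-\delta)^2u^2/(2T)}$.

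Set $Z=\int(|\dot E(w)|-\eta gT|w-q^*|)^+dw$. Integrating the tail bound gives
$$\mathbb EZ\le\frac2{\eta gT}\int_0^\infty2u\,e^{-(1-\delta)^2u^2/(2T)}du\le\frac C\eta.$$
By (A.2), simultaneously for all $v$,
$$|E(v)-E(q^*)|\le Z+\tfrac12\eta gT(v-q^*)^2\le Z+\eta\sum_t\Delta_G(x_t,v)+C\eta Tr^2.$$
Apply this bound in both directions to $\sum_t\Delta_G(x_t,v)+E(v)$, minimize over $v$, and take expectations. ∎

## Appendix B: The Brownian control problem

### B.1 Proof of Proposition 3.2

**Decomposition by levels.** Let $\nu$ be either Lebesgue measure on $[a,A]$ or the measure with mass $w_j$ at $s_j$. Define
$$u_0(z)=(m-z)^++(1-\tau)\,\nu\{s:x_s>z\},\qquad u_1(z)=(z-m)^++\tau\,\nu\{s:x_s\le z\}.$$
Tonelli's theorem gives
$$\tfrac12(y-m)^2+\int\rho(y-x_s)\,\nu(ds)=\int_{-\infty}^yu_1(z)\,dz+\int_y^\infty u_0(z)\,dz.$$
The difference
$$Y(z):=u_0(z)-u_1(z)=m-z+\int(\mathbf 1\{x_s>z\}-\tau)\,\nu(ds)$$
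decreases strictly from $+\infty$ to $-\infty$. The minimum over $y$ is therefore $\int\min\{u_0,u_1\}\,dz$. Since $\min\{u_0,u_1\}=\tau u_0+(1-\tau)u_1-\rho(Y)$, this minimum equals
$$\int_{\mathbb R}\big[\rho(m-z)+\tau(1-\tau)(A-a)-\rho(Y(z))\big]dz.\tag{B.1}$$
The integrand is nonnegative.

**One level.** Consider maximizing
$$\mathbb E\,\rho\Big(M_k-z+\sum_jw_j(\alpha_j-\tau)\Big)$$
over adapted controls $\alpha_j\in[0,1]$. The functions in (3.3) are convex. Backward induction thus shows that controls in $\{0,1\}$ suffice and that the optimal value is $U_0(-z)$.

Each $U_j-\rho$ is bounded. Hence $U_j(z+(1-\tau)w_j)-U_j(z-\tau w_j)$ is nondecreasing in $z$, with limits $-(1-\tau)w_j$ and $\tau w_j$. For $j=k$ its only zero is $0$. For $j<k$, Gaussian convolution makes $U_j$ strictly convex, so the zero is again unique. Joint continuity in $(z,\tau)$ gives continuity of $\beta_j$. At $\tau=1/2$ every $U_j$ is even, so $\beta_j=0$.

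An optimal control takes $\alpha_j=1$ exactly when $M_j-z+\sum_{i<j}w_i(\alpha_i-\tau)>\beta_j$.

**All levels at once.** The right derivative at $z$ of the objective in (3.4) is
$$\beta_j-\Big[M_j-z+\sum_{i<j}w_i(\mathbf 1\{x_i>z\}-\tau)\Big].$$
It is negative exactly when $x_j>z$. By induction on $j$, the controls $\alpha_j=\mathbf 1\{x_j>z\}$ are optimal for every $z$. By (B.1), the rule (3.4) attains $D$.

**Refining the grid.** Define the continuous-time value of one level by
$$J(z)=\mathbb E\rho(M_A-z)+\tau(1-\tau)(A-a)-\sup_\alpha\mathbb E\,\rho\Big(M_A-z+\int_a^A(\alpha_s-\tau)\,ds\Big),$$
where $\alpha$ is progressively measurable with values in $[0,1]$. Averaging such a control over each cell $(s_{j-1},s_j]$ gives an admissible grid control. With (B.1), this shows that
$$D\le\int J(z)\,dz\le\kappa_{a,A}.$$

Conversely, play $0$ on $[a,s_1)$ and $x_j$ on $[s_j,s_{j+1})$, and keep the minimizer $y$ of the grid problem. We have $w_{j+1}=\gamma w_j$ and $|y-M_k|\le A$. Therefore
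$$\kappa_{a,A}\le\gamma D+w_1(a^{-1/2}+A).$$
Letting $k\to\infty$ proves the proposition, together with the identity
$$\kappa_{a,A}(\tau)=\int_{\mathbb R}J(z)\,dz.\tag{B.2}$$
∎

### B.2 Proof of Theorem 3.3

**Monotonicity and bounds.** The value $\kappa_{a,A}$ is nondecreasing as the interval $[a,A]$ grows. Indeed, restrict a control from a larger interval, discard the extra nonnegative costs, and subtract $M_a$ from all positions. The inner minimum in (3.2) is convex in the terminal value of $M$, so conditional Jensen's inequality replaces that value by $M_A$.

Each $\kappa_{a,A}$ is an infimum of affine functions of $\tau$. Thus it is concave, and so is the limit $\kappa$. Reflection gives symmetry, and hence $\kappa(\tau)\le\kappa(1/2)$.

Multiplying the integral in (3.2) by $\omega>0$ multiplies $\kappa$ by $\omega^{2/3}$: rescale time by $\omega^{-2/3}$ and positions by $\omega^{1/3}$. Since $\rho(u)\ge\min\{\tau,1-\tau\}|u|$,
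$$\kappa(\tau)\ge(2\min\{\tau,1-\tau\})^{2/3}\kappa(1/2).$$

For $u\in(a,A)$, take $x_s=M_s+\Phi^{-1}(\tau)\sqrt{1/s-1/u}$ before time $u$, and $x_s=y=M_u$ afterwards. The cost is at most
$$\frac1{2u}+\varphi(\Phi^{-1}(\tau))\int_0^u\sqrt{\frac1s-\frac1u}\,ds=\frac1{2u}+\frac\pi2\varphi(\Phi^{-1}(\tau))\sqrt u.$$
Optimizing over $u$ gives the stated bound. It remains to prove $\kappa(1/2)=\mu$.

**Step 1: reflection.** At $\tau=1/2$, the level problem maximizes $\mathbb E|Y_A|$, where $Y_s=M_s-z+\int_a^s(\alpha_u-\frac12)\,du$. Let sgn take values in $\{-1,1\}$. By Lévy's characterization, $\widetilde M=\int\operatorname{sgn}(Y)\,dM$ has the law of $M$. Put
$$X_s=\widetilde M_s+\int_a^s\operatorname{sgn}(Y_u)(\alpha_u-\tfrac12)\,du.$$
Tanaka's formula and Skorokhod's reflection lemma give
$$|Y_A|=\max\Big\{|z|+X_A,\ \max_{a\le s\le A}(X_A-X_s)\Big\}.$$
The right side can only increase if the drift of $X$ is replaced by $1/2$. That drift is achieved by $\alpha-\frac12=\frac12\operatorname{sgn}(Y)$, for which Girsanov's theorem supplies a weak solution.

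Write
$$S=\max_{a\le s\le A}\{M_s-(s-a)/2\},\qquad S_0=\max_{a\le s\le A}M_s.$$
We obtain
$$\sup_\alpha\mathbb E|Y_A|=|z|+\tfrac12(A-a)+\mathbb E(S-|z|)^+.$$
The same reflection formula with zero drift gives $\mathbb E|M_A-z|=|z|+\mathbb E(S_0-|z|)^+$. By (B.2),
$$\kappa_{a,A}(1/2)=\tfrac12\mathbb E[S_0^2-S^2].$$

Let $A\to\infty$, so that $S$ and $S_0$ now denote suprema over $[a,\infty)$. Both are square integrable. Then
$$\kappa_a:=\int_0^\infty z\,\mathbb P(S\le z<S_0)\,dz\ \uparrow\ \kappa(1/2)\qquad\text{as }a\downarrow0.\tag{B.3}$$

**Step 2: a parabolic boundary.** Comparing covariances shows that we may take
$$M_{a+u}=\frac{\vartheta u+B_u}{a+u},$$
where $B$ is Brownian motion and $\vartheta$ is an independent normal variable with mean $0$ and variance $1/a$. Define
$$H(m)=\sup_{u\ge0}\{B_u-mu-u^2/2\},\qquad H_0(m)=\sup_{u\ge0}\{B_u-mu\}.$$
With $m=z-\vartheta$, the event $\{S\le z\}$ is $\{H(m+a/2)\le az\}$, and $\{S_0\le z\}$ is $\{H_0(m)\le az\}$. Substituting $x=az$ in (B.3) gives
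$$\kappa_a=\int_{\mathbb R}\int_0^\infty\frac{x}{\sqrt{2\pi a^3}}e^{-(x-ma)^2/(2a)}\ \mathbb P\big(H(m+a/2)\le x<H_0(m)\big)\,dx\,dm.\tag{B.4}$$

As a function of $a$, the kernel in (B.4) is the first-passage density to level $x$ of Brownian motion with drift $m$. Its integral over $a\in(0,\eta)$ is therefore $\mathbb P(N(m)\ge x)$, where
$$N(m)=\max_{0\le u\le\eta}\{B'_u+mu\}$$
and $B'$ is a Brownian motion independent of $B$.

We claim that $\mathbb E(N(m)-H_0(m))^+=\eta m^+$. For $m\le0$ this holds because $H_0(m)=\infty$. For $m>0$, join $B'$ and $B$ into a two-sided motion $W$. Then $\max\{N(m),H_0(m)\}=\sup_{u\ge-\eta}\{W_u-mu\}$, whose mean is $\eta m+\mathbb EH_0(m)$.

Since $H$ is nonincreasing and $H\le H_0$, integrating (B.4) over $a$ now gives
$$\int_{\mathbb R}\big[\mathbb E(N(m)-H(m))^+-\eta m^+\big]dm\ \le\ \int_0^\eta\kappa_a\,da\ \le\ \int_{\mathbb R}\big[\mathbb E(N(m)-H(m+\tfrac\eta2))^+-\eta m^+\big]dm.\tag{B.5}$$
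Both outer integrands are nonnegative.

**Step 3: telescoping.** Let $e(m)=\mathbb E\max_{u\ge m}\{W_u-u^2/2\}$. This function is continuous and tends to $\mu$ as $m\to-\infty$. Recentering $W$ at time $m$ gives $e(m)+m^2/2=\mathbb EH(m)$, which tends to zero as $m\to\infty$.

Define $\widetilde N(m)=\max_{0\le u\le\eta}\{B'_u+mu-u^2/2\}$. The same recentering gives
$$\mathbb E(\widetilde N(m)-H(m))^+=e(m-\eta)-e(m).$$
Moreover, $\widetilde N(m)\le N(m)\le\widetilde N(m+\eta/2)$.

The upper bound in (B.5) is thus at most
$$\lim_{R\to\infty}\int_{-R}^R\big[e(m-\tfrac\eta2)-e(m+\tfrac\eta2)-\eta m^+\big]dm=\lim_{R\to\infty}\Big[\int_{-R-\eta/2}^{-R+\eta/2}e-\int_{R-\eta/2}^{R+\eta/2}e-\frac{\eta R^2}2\Big]=\eta\mu+\frac{\eta^3}{24}.$$
Dividing by $\eta$ and letting $\eta\downarrow0$ gives $\kappa(1/2)\le\mu$.

For the reverse inequality, first restrict the lower bound in (B.5) to $[-R,R]$, and then replace $N$ by $\widetilde N$. This yields
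$$\kappa(1/2)\ge\lim_{\eta\downarrow0}\frac1\eta\int_{-R}^R\big[e(m-\eta)-e(m)-\eta m^+\big]dm=e(-R)-e(R)-\frac{R^2}2.$$
The right side tends to $\mu$ as $R\to\infty$. ∎

## Appendix C: Proof of Theorem 3.1

Let $n$ be as in (3.1), and put $\tilde\psi=-\psi/(Q''\sigma)$. This score is bounded, with mean zero and variance one under $F$.

### C.1 The lower bound

Suppose the left side of part 1 is less than $V\Lambda_F$ for a finite $V$. Fix a grid. We show that $D\le V$, which suffices by Proposition 3.2.

**Local alternatives.** For $h\in\mathbb R$ and large $T$, let $dG_h=(1+h\tilde\psi/\sqrt n)\,dF$. Then $G_h\in\mathcal N(C|h|T^{-1/3})$ and $\theta_{G_h}=\sigma h/\sqrt n$. A diagonal choice over $R$ gives a sequence of horizons and policies along which
$$\limsup\frac{\mathcal R_T(\pi,G_h)}{\Lambda_FT^{1/3}}\le V\qquad\text{for every }h.$$
By Lemma A.2, the same holds for $\mathcal P_T$.

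Fix $\eta\in(0,1)$ and take $\Pi$ from (A.4). Let $n_j=\lfloor n(s_j-a)\rfloor$. Let $X_j$ be the average of $\sqrt n(\Pi x_t-x^*)/\sigma$ over $n_{j-1}<t\le n_j$.

Sum (A.4) over all periods. Keep all $T$ quadratic terms, discard the $\rho$ terms after period $n_k$, and apply Jensen's inequality within each block. By (3.1),
$$\limsup\mathbb E_{G_h}\Psi(h;X)\le\frac{V+C\eta h^2}{1-\eta}.\tag{C.1}$$

**The limit experiment.** Put $Z_j=n^{-1/2}\sum_{t\le n_j}\tilde\psi(\xi_t)$. Along a subsequence, $(Z,X)$ converges in law under $F$ on $\mathbb R^k\times[-\infty,\infty]^k$. We use the same letters for the limit.

The limiting increments $Z_j-Z_{j-1}$ are independent centered normal variables with variances $w_j$. The increments after $j$ are independent of $\mathcal G_j=\sigma(Z_i,X_i:i\le j)$, because this holds before the limit.

The likelihood ratio of $G_h$ to $F$ for the first $n_k$ observations is
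$$\exp\{hZ_k-h^2(A-a)/2+o_{\mathbb P}(1)\}.$$
Extend $\Psi(h;\cdot)$ by $+\infty$ when a coordinate is infinite. It is nonnegative and lower semicontinuous. The portmanteau theorem and (C.1) give
$$\mathbb E\big[e^{hZ_k-h^2(A-a)/2}\,\Psi(h;X)\big]\le\frac{V+C\eta h^2}{1-\eta}\qquad\text{for every }h.$$
In particular, $X$ is finite almost surely.

**A Gaussian prior.** Give $h$ the centered normal prior with variance $1/a$, and use the exponential factor as the likelihood. Under the resulting joint law, $h$ given $\mathcal G_j$ is normal with mean $M_j:=Z_j/s_j$ and variance $1/s_j$. Given $h$ and $\mathcal G_j$, the next increment of $Z$ is normal with mean $hw_{j+1}$ and variance $w_{j+1}$.

It follows that $M_{j+1}-M_j$ is centered normal with variance $1/s_j-1/s_{j+1}$, independently of $\mathcal G_j$. Thus $X$ is admissible for the grid problem. Since $\Psi$ is convex in its first argument,
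$$D\le\mathbb E\Psi(M_k;X)\le\mathbb E\Psi(h;X)\le\frac{V+C\eta/a}{1-\eta}.$$
Let $\eta\downarrow0$. ∎

### C.2 The upper bound

Choose a grid, depending only on $\varepsilon$, such that
$$(\gamma-1)+\frac1{2A}+2\sqrt{s_1}+s_1\sqrt{2+1/A}\le\varepsilon.\tag{C.2}$$
Write (3.4) as $x_j=\chi_j^\tau(M_1,\ldots,M_j)$. Let $\chi_{k+1}^\tau(M_1,\ldots,M_k)$ be the resulting minimizer $y$ in $\Psi$.

These maps are jointly continuous in $\tau$ and their arguments, and they commute with a common translation of the arguments. Each differs from its last argument by a bounded amount, locally uniformly in $\tau$.

**Pilot estimates.** Run SAA for $N=\lfloor\sqrt T\rfloor$ periods. Let $\hat\phi$ be the empirical objective of these observations, let $(\hat x,\hat v)$ minimize it, and put $d=N^{-1/12}$. Define
$$\hat Q''=\frac{2\,[\min_v\hat\phi(\hat x+d,v)-\hat\phi(\hat x,\hat v)]}{d^2},\qquad \hat b_\pm=\frac{\hat\phi(\hat x\mp d,\hat v)-\hat\phi(\hat x,\hat v)}d,$$
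and set $\hat b=\hat b_++\hat b_-$ and $\hat\tau=\hat b_+/\hat b$. Also take $l=\lfloor\sqrt N\rfloor$ disjoint blocks of $l$ pilot observations. Let $\hat\sigma^2$ be $l$ times the sample variance of their SAA actions. If any of $\hat Q'',\hat b_\pm,\hat\sigma$ is undefined or nonpositive, continue with SAA.

Under $F$, Hoeffding's inequality on a fine grid gives $\sup|\hat\phi-\phi_F|\le d^4$, except with probability smaller than every power of $1/T$. On this event, (A.1) places $(\hat x,\hat v)$ within $O(d^2)$ of $(x^*,q^*)$. The expansion of $Q_F$ and Proposition 2.2(a) then give
$$(\hat Q'',\hat b_+,\hat b_-)=(Q'',\,b\tau,\,b(1-\tau))+o(1).$$

By Proposition 2.2(c), the scaled block errors have bounded moments, mean tending to zero and variance tending to $\sigma^2$. Rosenthal's and Markov's inequalities put their first two sample moments within $l^{-1/4}$ of their means, again outside an event of superpolynomially small probability.

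Call the intersection of these good events $\mathcal E_T$. On $\mathcal E_T$, all the estimates converge uniformly to their targets.

**The remaining periods.** Put $\hat n=(T\hat Q''\hat\sigma/\hat b)^{2/3}$ and $n_j=\lceil\hat ns_j\rceil$. Let $\tilde x_i$ be SAA on the first $i$ observations after the pilot. Apply $\chi_j^{\hat\tau}$ to the values $\sqrt{\hat n}\,\tilde x_{n_1}/\hat\sigma,\ \sqrt{\hat n}\,\tilde x_{n_2}/\hat\sigma,\ldots$, multiply by $\hat\sigma/\sqrt{\hat n}$, and project onto $\mathcal X$. Call the result $X_j$. In period $N+i+1$, play
$$\begin{cases}\tilde x_i,& i<n_1,\\ X_j,& n_j\le i<n_{j+1},\ \ 1\le j<k,\\ Y:=X_{k+1},& i\ge n_k.\end{cases}$$

**Change of measure.** Fix $R$, set $r=RT^{-1/3}$, and take any sequence $G=G_T\in\mathcal N(r)$. For $i=O(n)$, the likelihood ratio of $i$ observations has second moment at most $(1+r^2)^i=O(1)$ under $F$. By Cauchy–Schwarz, the moment bounds and the expansion in Proposition 2.2(c) hold under $G$ for these sample sizes. Likewise $T\,\mathbb P_G(\mathcal E_T^c)\to0$, so $\mathcal E_T^c$ contributes $o(1)$ to $\mathcal P_T$.

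Put $\zeta_i=\sqrt n(\tilde x_i-x^*-\theta_G)/\sigma$. We have $\mathbb E_G\tilde\psi=\theta_G/\sigma$ and $\operatorname{Var}_G\tilde\psi\to1$. The central limit theorem therefore gives
$$\zeta_i\Rightarrow W_s/s\qquad\text{whenever }i/n\to s>0,\tag{C.3}$$
jointly for finitely many such sequences of indices.

**Reduction to the local cost.** On $\mathcal E_T$, use the threshold $q_F(Y)$. By (A.3) and boundedness,
$$\Delta_G(x_t,q_F(Y))\le(1+\eta)\Gamma_G(x_t,Y)+\eta r^2+C_\eta\big[(x_t-x^*)^4+(Y-x^*)^4\big].\tag{C.4}$$
The fourth-power terms have total expectation $O(1+T/n^2)=O(1)$. The $\rho$ terms from the pilot have total expectation $O(\sqrt N+N/\sqrt n)=o(T^{1/3})$.

For the other terms, condition on any sequence of pilot samples in $\mathcal E_T$. The estimates and revision times are then deterministic, and $n_j/n\to s_j$. The later observations are independent of the pilot. A bound along every such sequence is a uniform bound on $\mathcal E_T$.

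**The limiting cost.** The vector $(W_{s_j}/s_j)_{j\le k}$ has the same law as $(M_j-M_\infty)_{j\le k}$, where $M_\infty=\lim_{s\to\infty}M_s$. Use (C.3), continuity and translation equivariance of the maps $\chi_j^\tau$, and uniform integrability from the fourth moments. After division by $\Lambda_FT^{1/3}$, all the quadratic terms and the $\rho$ terms with $i\ge n_1$ have limiting expectation
$$\mathbb E\Big[\tfrac12(y-M_\infty)^2+\sum_{j=1}^{k-1}w_{j+1}\rho(y-x_j)\Big]\le\gamma D+\frac1{2A}.$$
Here $(x_j)$ and $y$ solve the grid problem. In particular, $\mathbb E(y-M_\infty)^2\le2D+1/A$.

For $i<n_1$, use $\rho(u)\le|u|$ and the triangle inequality through $x^*+\theta_G$. On bounded intervals of $s$, the moment bounds give $\mathbb E_G|\zeta_{\lfloor ns\rfloor}|\le C(1+s^{-1/2})$. By (C.3) and dominated convergence, these periods contribute in the limit at most
$$\int_0^{s_1}\mathbb E|W_s/s|\,ds+s_1\mathbb E|y-M_\infty|\le2\sqrt{s_1}+s_1\sqrt{2D+1/A}.$$

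Proposition 3.2 and Theorem 3.3 give $D\le\kappa(\tau)\le\mu<1$. By (C.2), the sum of the two bounds is at most $\kappa(\tau)+\varepsilon$. Letting $\eta\downarrow0$ in (C.4) proves the claim for $\mathcal P_T$. Lemma A.2 transfers it to $\mathcal R_T$. ∎

## Appendix D: SAA and horizon-free policies

At the fixed distribution $F$, Lemma A.2 gives
$$\tfrac12\mathcal P_T-C\le\mathcal R_T\le\tfrac32\mathcal P_T+C.$$
It therefore suffices to work with $\mathcal P_T$.

### D.1 Proof of Proposition 4.1

Lipschitz continuity and the expansion of $Q_F$ give, for all $x,y\in\mathcal X$,
$$\Delta_F(x,q_F(y))\le C\big[\,|x-y|+(y-x^*)^2\big].$$
For SAA frozen at $N\le T$, take $y=\hat x_N$. Proposition 2.2(c) yields $\mathcal P_T\le C(\sqrt N+T/N)$. The choices $N=T$ and $N=\lceil T^{2/3}\rceil$ prove the two upper bounds.

For retrained SAA, apply (A.1) and the triangle inequality to disjoint pairs of periods:
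$$\mathcal P_T\ge g\sum_{T/4<i<T/2}\mathbb E|\hat x_i-\hat x_{2i}|.$$
By Proposition 2.2(c), $\sqrt i(\hat x_i-\hat x_{2i})$ converges to a centered normal variable with variance $\sigma^2/2$. The sum is therefore bounded below by a positive multiple of $\sqrt T$ for large $T$. ∎

### D.2 Proof of Theorem 4.2

**Small regret implies superefficiency.** Suppose the conclusion fails at $F$, so that $\mathcal P_T=o(\sqrt T)$. Let $\bar x_T=T^{-1}\sum_{t\le T}x_t$. For every $y$,
$$|\bar x_T-\bar x_{2T}|\le\frac1{2T}\sum_{t\le2T}|x_t-y|.$$
Applying (A.1) at the minimizing thresholds gives
$$\mathbb E|\bar x_T-\bar x_{2T}|\le\frac{\mathcal P_{2T}}{2gT},\qquad \mathbb E(\bar x_T-x_F^*)^2\le\frac{\mathcal P_T}{gT}\to0.$$
Because the policy is horizon-free, these inequalities concern one sequence of actions. We may therefore telescope:
$$\mathbb E|\bar x_T-x_F^*|\le\sum_{j\ge1}\frac{\mathcal P_{2^jT}}{g\,2^jT}=o(T^{-1/2}).$$

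**The exceptions are countable.** Put $\eta=1/(6C_0)$. Every exceptional distribution belongs, for some $N$, to
$$\mathcal F_N=\Big\{F\in\mathcal F:\ \mathbb P_F\big(\sqrt T\,|\bar x_T-x_F^*|<\eta\big)>\tfrac34\ \text{ for all }T\ge N\Big\}.$$
Suppose that distinct $F,G\in\mathcal F_N$ satisfy $d:=|x_F^*-x_G^*|\le2\eta/\sqrt N$. The hypothesis on $\mathcal F$ implies $d>0$. Take $T=\lceil4\eta^2/d^2\rceil$, so that $T\ge N$ and $2\eta\le\sqrt T\,d\le3\eta$.

The two events in the definition of $\mathcal F_N$ are then disjoint. Hence the total variation distance between $F^{\otimes T}$ and $G^{\otimes T}$ exceeds $1/2$. The Hellinger bound for product measures makes it at most $C_0\sqrt T\,d\le1/2$, a contradiction.

The oracle actions of $\mathcal F_N$ are therefore uniformly separated in the compact interval $\mathcal X$. Each $\mathcal F_N$ is finite, and their union is countable. ∎
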